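# Upper and Lower Bounds for Breakdown Points under Sequential Designs

Claude

*Autonomous unpublished manuscript*

**Abstract** At a fixed design, the highest breakdown point of translation equivariant regression estimators is given by the nonidentifiability parameter. We determine how far this bound can be exceeded when each design point may depend on the previous responses. The design region consists of $m$ points, procedures are equivariant and not randomized, outliers occur in the responses, and the breakdown point must be guaranteed for all values of the regular errors. For estimating the whole parameter of a multivariate linear model from $N\ge m$ observations, the highest breakdown point lies between $\frac1N\lceil (N-m+1)/\kappa\rceil$ and $\frac1N\lfloor (N+1)/\kappa\rfloor$. Here $\kappa$ is a rational number obtained from the design region by finitely many linear programs. In an additive two-way layout with $q_1<q_2$ levels, the limit is $1/(q_2+1)$ instead of $1/(2q_2)$. Exact limits are also given for one-way layouts, additive two-level factorials and straight line regression. For every linear aspect, the asymptotic gain is a factor smaller than two, and this constant is best possible.

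## 1 Introduction

How many outliers a regression estimator can resist depends on the design. Müller (1995, 2013) proved that the breakdown point of a translation equivariant estimator of a linear aspect at a design $\mathbf X$ is at most

$$\frac1N\left\lfloor\frac{N-\mathscr N_\lambda(\mathbf X)+1}{2}\right\rfloor. \tag{1}$$

Here $\mathscr N_\lambda(\mathbf X)$ is the size of the largest subdesign at which the aspect is not identifiable. In Müller (2013) this follows from the group approach of Davies and Gather (2005). The bound is attained by least trimmed squares estimators, so only the choice of $\mathbf X$ remains, see Müller (1995, 1997) and, for nonlinear models, Müller and Schäfer (2010). With qualitative factors this helps little: in a one-way layout with $r$ groups, no design gives asymptotically more than $1/(2r)$. However, (1) presupposes that the design is fixed in advance. An experimenter who works sequentially can repeat measurements which contradict each other, although the outliers then influence the design as well. To our knowledge, the highest breakdown point in this situation has not been determined before.

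The closest earlier work concerns searching with lies, surveyed by Pelc (2002). For yes-no questions, adaptivity raises the tolerable fraction of lies from $1/4$ to $1/3$, see Berlekamp (1968) and Spencer and Winkler (1992). Kenyon and Yao (1990) studied the evaluation of Boolean functions with unreliable tests. In these problems, correct answers are exact. Filmus et al. (2026) treat adaptive linear measurements with errors of a fixed maximal size, but without outliers. For a breakdown point, the regular errors have an arbitrary and unknown size, so that no discrepancy between observations proves that one of them is an outlier. This changes the answer. In Section 4.2 we give a design region where about $4M$ exact measurements can cope with $M$ lies, while resistance to $M$ outliers needs more than $5M$ observations.

Section 2 defines the breakdown point of a sequential procedure. In Section 3, an upper bound is derived from weighted trees whose levels represent different orders of magnitude. It is applied in Section 4, in particular to arbitrary linear aspects. Section 5 constructs, for every finite design region, a procedure for the whole parameter which attains the upper bound up to a number of observations not depending on $N$. The procedure needs no knowledge of the error scale. It is built for its breakdown point only, and nothing is claimed about its efficiency or computational cost. In Section 6, the bounds are evaluated for standard models.

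## 2 Definitions of Breakdown Points

Let the design region $\mathscr X\subset\mathbb R^r$ consist of $m$ points which span $\mathbb R^r$. We consider the model

$$y_n=B^\top x_n+e_n,\qquad n=1,\dots,N,$$

with $x_n\in\mathscr X$, $y_n,e_n\in\mathbb R^p$ and $B\in\mathbb R^{r\times p}$. The aspect of interest is $\Lambda=LB$ with a matrix $L\ne0$. The Euclidean norm of vectors and matrices is denoted by $\|\cdot\|$.

A *procedure* $P$ chooses each $x_n$ as a function of $y_1,\dots,y_{n-1}$ and finally an estimate as a function of $y_1,\dots,y_N$. Hence $B$ and $E=(e_1,\dots,e_N)$ determine the whole experiment. We write $\widehat\Lambda(B,E)$ for the resulting estimate.

**Definition 1.** A procedure is called (translation) *equivariant* if $\widehat\Lambda(B,E)=\widehat\Lambda(0,E)+LB$ for all $B$ and $E$.

**Definition 2.** Let $\mathscr E_M(E)$ be the set of all $\overline E$ which differ from $E$ in at most $M$ of the $N$ error vectors. The breakdown point of an equivariant procedure is

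$$\varepsilon^*(P):=\frac1N\min\Big\{M;\ \sup_{\overline E\in\mathscr E_M(E)}\|\widehat\Lambda(0,\overline E)\|=\infty\ \text{ for some }E\Big\}.$$

Its maximum over all equivariant procedures is denoted by $\varepsilon^*_N(\Lambda)$, and by $\varepsilon_N^*(B)$ if $L$ is the identity.

The design points following an outlier are computed from the contaminated responses. For a fixed design, $\varepsilon^*(P)$ is the replacement breakdown point of Donoho and Huber (1983) for outliers in the responses, minimized over the samples. The bound (1) holds for this contamination as well, because its proof changes only responses. Set

$$\delta_\lambda:=\max_\xi\ \min_{\beta\in\mathbb R^r,\ L\beta\ne0}\ \xi\{x;\ x^\top\beta\ne0\},$$

where $\xi$ runs through the probability measures on $\mathscr X$, and write $\delta$ if $L$ is the identity. For the empirical measure of a design $\mathbf X$, the minimum equals $1-\mathscr N_\lambda(\mathbf X)/N$. So the highest breakdown point at fixed designs converges to $\delta_\lambda/2$.

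## 3 A General Upper Bound

A *word* is a finite sequence $v=(\beta_1,\dots,\beta_j)$ of letters $\beta_i\in\mathbb R^r$. A *tree* $\mathscr T$ is a finite set of words which contains the empty word $\emptyset$ and all prefixes of its words. The *children* of $v$ are its extensions in $\mathscr T$ by one letter, and different children of one word are *siblings*. An *answer* is a real sequence $a=(a_1,a_2,\dots)$. For $x\in\mathscr X$ set

$$\chi_{x,a}(v):=\begin{cases}0&\text{if }x^\top\beta_i=a_i\text{ for }i=1,\dots,j,\\ 1&\text{otherwise.}\end{cases}$$

To interpret this, take scales $t_1\gg t_2\gg\cdots$. The answer $a$ stands for the response $\sum t_ia_i$. The word $v$ claims that the parameter is $t_1\beta_1+\dots+t_j\beta_j$ and that all smaller terms are regular errors. Then $\chi_{x,a}(v)=1$ means that $v$ must regard the response as an outlier.

For real functions on a finite set, $\langle w,b\rangle$ denotes the scalar product and $|w|$ the sum of the values of $w\ge0$. The indicator function of a word $v$ is $1_v$.

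**Definition 3.** A weight function $w:\mathscr T\to[0,\infty)$ is called *admissible* if

$$d_x(w):=\min_a\,\langle w,\chi_{x,a}\rangle\le1\quad\text{for all }x\in\mathscr X.$$

**Definition 4.** Starting from the leaves of $\mathscr T$, let $\mathscr W(v)$ be the convex hull of $0$, $1_v$ and all admissible sums $\sum_c w_c$, where $c$ runs through the children of $v$ and $w_c\in\mathscr W(c)$. Set

$$\kappa(\mathscr T):=\max\{|w|;\ w\in\mathscr W(\emptyset)\},\qquad \kappa:=\sup_{\mathscr T}\kappa(\mathscr T).$$

We call $\kappa$ the *ambiguity parameter* of $\mathscr X$.

The elements of $\mathscr W(v)$ are supported by $v$ and its extensions. Only finitely many different functions $\chi_{x,a}$ exist on $\mathscr T$. By induction, the admissible sums therefore form a finite union of rational polytopes, and $\mathscr W(v)$ is a rational polytope. In particular, $\kappa(\mathscr T)$ is the value of a rational linear program.

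For $b:\mathscr T\to\mathbb R$ we use

$$V_v(b):=\max\{\langle w,b\rangle;\ w\in\mathscr W(v)\}\ \ge\ \max\{0,b(v)\}. \tag{2}$$

We call $b$ *decreasing* if $b(c)\le b(v)$ whenever $c$ is a child of $v$. Every function $-\chi_{x,a}$ is decreasing.

**Lemma 1.** *Let $M\le N$ and $(M+1)\kappa(\mathscr T)>N+1$. In each of $N$ rounds, a first player names $x_n\in\mathscr X$ and a second player gives an answer $a^n$. Using answers from a fixed finite set, the second player can ensure that two siblings $v$ both satisfy $\sum_{n=1}^N\chi_{x_n,a^n}(v)\le M$.*

*Proof.* For each $x$, one answer for each of the finitely many functions $\chi_{x,a}$ is sufficient. We first show the following.

(∗) If $b$ is decreasing, $R\ge0$ and $V_v(b)>R\ge b(v)$, then at $v$ or at an extension of $v$ there are an admissible sum $w=\sum_cw_c$ with $\langle w,b\rangle>R$ and two children $c$ with $b(c)>0$.

Indeed, the maximum in (2) is not attained at $0$ or $1_v$, so it is attained at an admissible sum. Children with $b(c)\le0$ contribute at most zero. Hence either two children satisfy $b(c)>0$, or exactly one does and then $V_c(b)>R\ge b(c)$. In the second case we repeat the argument at $c$. Since the tree is finite, (∗) follows.

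Set $b_n:=M+1-\sum_{i\le n}\chi_{x_i,a^i}$. This function is decreasing and integer valued. Say that $S_n$ holds if at some word there are an admissible sum $w$ with $\langle w,b_n\rangle>N+1-n$ and two children with $b_n>0$. Then $S_0$ holds by (∗), and $S_N$ implies the assertion.

Assume $S_n$ with $n<N$. Choose $a$ with $\langle w,\chi_{x_{n+1},a}\rangle\le1$ and set $b':=b_n-\chi_{x_{n+1},a}$, so that $\langle w,b'\rangle>N-n$. If two children satisfy $b'>0$, the answer $a$ gives $S_{n+1}$. Otherwise exactly one child $c$ has $b'(c)>0$, and $V_c(b')>N-n$. If $b'(c)\le N-n$, the answer $a$ gives $S_{n+1}$ by (∗).

In the remaining case, $b_n(c)>N-n$. By $S_n$, there is a sibling $c'$ of $c$ with $b_n(c')>0$. The second player then answers in agreement with $c'$ in all of the last $N-n$ rounds. This gives $b_N(c')>0$ and $b_N(c)>0$. □

**Theorem 1.** *Let $\mathscr T$ be a tree in which the last letters $\beta,\beta'$ of any two siblings satisfy $L\beta\ne L\beta'$. Then every equivariant procedure for $\Lambda=LB$ satisfies*

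$$\varepsilon^*(P)\le\frac1N\left\lfloor\frac{N+1}{\kappa(\mathscr T)}\right\rfloor .$$

For estimating $B$, every tree satisfies the condition.

*Proof.* Let $M=\lfloor(N+1)/\kappa(\mathscr T)\rfloor$. By equivariance, replacing all observations causes breakdown, so we can suppose $M<N$. Assume that

$$S(E):=\sup\{\|\widehat\Lambda(0,\overline E)\|;\ \overline E\in\mathscr E_M(E)\}$$

is finite for every $E$. Let $J$ be the largest length of a word and let $u\in\mathbb R^p$ be a unit vector. Given $t_1,\dots,t_J>0$, let the procedure play against the strategy of Lemma 1, with the responses $y_n=\sum_{i\le J}t_ia^n_i\,u$. For $v=(\beta_1,\dots,\beta_j)$ define

$$B_v:=\sum_{i\le j}t_i\beta_iu^\top,\qquad E_j:=\Big(\sum_{j<i\le J}t_ia_i^n\,u\Big)_{n=1,\dots,N}.$$

If $\chi_{x_n,a^n}(v)=0$, then $y_n-B_v^\top x_n$ is the $n$-th vector of $E_j$. Hence $\sum_n\chi_{x_n,a^n}(v)\le M$ implies that the data arise from $B_v$ and some $\overline E\in\mathscr E_M(E_j)$. By equivariance, the estimate then satisfies

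$$\|\widehat\Lambda-LB_v\|\le S(E_j). \tag{3}$$

The answers come from a finite set. Thus, once $t_{j+1},\dots,t_J$ are given, $E_j$ lies in a finite set which does not depend on $t_1,\dots,t_j$. Let $\overline S_j$ be the maximum of $S$ on this set. Choose $t_J,t_{J-1},\dots,t_1$, in this order, so large that $t_j\|L\beta-L\beta'\|>2\overline S_j$ for the last letters of all siblings of length $j$.

Lemma 1 provides siblings $c,c'$, of length $j$ say, which both satisfy (3). Then

$$t_j\|L\beta-L\beta'\|=\|LB_c-LB_{c'}\|\le2\overline S_j,$$

which is a contradiction. □

## 4 Example: Trees with Short Words

### 4.1 Estimation of a linear aspect

Words with one letter already show that the limit $\delta_\lambda/2$ for fixed designs cannot be doubled.

**Theorem 2.** *Every equivariant procedure for $\Lambda=LB$ satisfies*

$$\varepsilon^*(P)\le\frac1N\left\lfloor\frac{(N+1)\,\delta_\lambda}{1+\delta_\lambda}\right\rfloor.$$

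*Proof.* The number $1/\delta_\lambda$ is the minimum of $|\pi|$ over all $\pi:\mathscr X\to[0,\infty)$ with $\sum_{x^\top\beta\ne0}\pi_x\ge1$ whenever $L\beta\ne0$. By linear programming duality, there are $\beta_1,\dots,\beta_k$ with $L\beta_i\ne0$ and weights $w_i\ge0$ such that

$$\sum_iw_i=\frac1{\delta_\lambda},\qquad\sum_{i:\ x^\top\beta_i\ne0}w_i\le1\quad\text{for all }x\in\mathscr X.$$

Since $\mathscr X$ spans $\mathbb R^r$, we have $w_i\le1$. After rescaling the $\beta_i$, the $L\beta_i$ are pairwise different. Give the word $(\beta_i)$ the weight $w_i$ and the word $(0)$ the weight $1$. The answer $0$ shows that this is admissible. Hence $\kappa(\mathscr T)\ge1+1/\delta_\lambda$, and Theorem 1 applies. □

### 4.2 A factorial experiment with a control group

Consider an additive $2\times2$ layout together with a control group which has its own mean, so that $m=5$ and $r=4$. The whole parameter is to be estimated.

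Let $\gamma$ have mean $1$ at the control and $0$ at the four cells. Fix a nonadditive table $(z_1,\dots,z_4)$. Let $\beta_i$ fit it at all cells except cell $i$ and have mean $0$ at the control. Give weight $1$ to each of the five words

$$(\gamma),\ (0,\beta_1),\ (0,\beta_2),\ (0,\beta_3),\ (0,\beta_4).$$

At cell $i$, the answer $(0,z_i,\dots)$ contradicts only $(0,\beta_i)$. At the control, the answer $0$ contradicts only $(\gamma)$. So the sums at $(0)$ and at $\emptyset$ are admissible and $\kappa\ge5$. By Theorem 1, resisting $M$ outliers requires $N\ge5M+4$.

In contrast, $4M+5$ measurements suffice if all but $M$ of them are known to be exact. Measure the four cells in rounds until only one additive table contradicts at most $M$ measurements. Suppose that this takes $k$ rounds, which contain $f$ false values. Two additive tables differ in at least two cells, so $2(k-1)-f\le M$, that is, $4k\le2M+2f+4$. Now $f$ is known, and a majority vote among $2(M-f)+1$ measurements gives the mean of the control. Thus the highest breakdown point cannot be read off from the search game with exact answers.

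## 5 A General Lower Bound

We now construct a procedure for $B$. In this section we use the norm $\|B\|_{\mathscr X}:=\max_{x\in\mathscr X}\|B^\top x\|$.

Three known ideas enter the construction. The candidates for the estimate are elemental fits, see Rousseeuw and Leroy (1987). The measurements are chosen according to a complete table of responses which need not fit the model, as for the extended teaching dimension of Hegedűs (1995). Conflicting candidates are cancelled in the spirit of the majority vote of Boyer and Moore (1991). The connection with the upper bound is given by the next lemma.

**Lemma 2.** *Let $v\in\mathscr T$ and $b:\mathscr T\to\mathbb R$, and for each $x\in\mathscr X$ let $\chi_x$ be one of the functions $\chi_{x,a}$. Then there is $\pi:\mathscr X\to[0,\infty)$ such that $b':=b-\sum_x\pi_x\chi_x$ satisfies*

$$|\pi|+\sum_{c\text{ child of }v}V_c(b')\le V_v(b).$$

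*Proof.* Maximize $\langle w,b\rangle$ over all $w=\sum_cw_c$ with $w_c\in\mathscr W(c)$, subject to $\langle w,\chi_x\rangle\le1$ for all $x$. This linear program is feasible. Its value is at most $V_v(b)$, because every feasible $w$ is an admissible sum. By duality, with multipliers $\pi_x$ for the last constraints, the value equals $\min_{\pi\ge0}\{|\pi|+\sum_cV_c(b')\}$. □

### 5.1 The tree of a table

A *table* $Y=(y_x)_{x\in\mathscr X}$ contains one response for each design point. For a basis $I\subset\mathscr X$ of $\mathbb R^r$, let $B_I(Y)$ be the exact fit on $I$, and set $f_{x,I}(Y):=B_I(Y)^\top x$. This is a linear combination of the entries of $Y$ with coefficients depending only on $x$ and $I$. Thus

$$\Phi:=\{f_{x,I}-f_{x,I'};\ x\in\mathscr X,\ I,I'\text{ bases}\}$$

is a finite set of linear forms on $\mathbb R^{\mathscr X}$, which act on tables coordinatewise. They vanish on the tables $(B^\top x)_x$ and so span a space of dimension at most $m-r$. For $s\ge0$ define

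$$F(s):=\operatorname{span}\{\varphi\in\Phi;\ \|\varphi(Y)\|\le s\}.$$

There is a constant $K\ge1$, depending only on $\mathscr X$, with

$$\|f_{x,I}(Y)\|\le K\max_{x'\in I}\|y_{x'}\|,\qquad\|\varphi(Y)\|\le Ks\ \text{ for }\varphi\in\Phi\cap F(s). \tag{4}$$

For the second inequality, note that there are only finitely many ways to express an element of $\Phi$ by linearly independent elements of $\Phi$.

The space $F(s)$ takes finitely many values $\operatorname{span}\Phi=F_0\supsetneq\dots\supsetneq F_J$, where $J\le m-r$. We have $F(s)=F_j$ for $s_j\le s<s_{j-1}$, with $\infty=s_{-1}>s_0>\dots>s_J=0$. For $j\ge1$ choose $z^j\in\mathbb R^{\mathscr X}$, depending only on $F_j$, such that a form $\varphi\in\Phi$ vanishes at $z^j$ if and only if $\varphi\in F_j$. A generic point of the annihilator of $F_j$ has this property. Define the words and answers

$$v_{I,j}:=(0,B_I(z^1),\dots,B_I(z^j)),\qquad a_{x,I}:=(0,f_{x,I}(z^1),\dots,f_{x,I}(z^J),0,\dots)$$

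for $0\le j\le J$. Since the $F_j$ are nested,

$$\chi_{x,a_{x,I'}}(v_{I,j})=0\iff f_{x,I}-f_{x,I'}\in F_j. \tag{5}$$

Together with (4), this gives

$$v_{I,j}=v_{I',j}\ \Longrightarrow\ \|B_I(Y)-B_{I'}(Y)\|_{\mathscr X}\le Ks_j. \tag{6}$$

Fix a set $\Gamma$ containing one normal vector $\gamma\neq0$ for each hyperplane spanned by a subset of $\mathscr X$. The tree $\mathscr T(Y)$ consists of $\emptyset$, the words $(\gamma)$ with $\gamma\in\Gamma$, and all $v_{I,j}$. It depends only on the chain $F_0,\dots,F_J$, so only finitely many trees occur. Set

$$\kappa_0:=\max_Y\kappa(\mathscr T(Y))\le\kappa .$$

Any response $y$ at $x$ can be translated into an answer for $\mathscr T(Y)$. Choose $I'$ minimizing $\|y-f_{x,I'}(Y)\|$ and call $\chi_{x,a_{x,I'}}$ the *reading* of $y$ with respect to $Y$. If $F(s)=F_j$, then

$$\|y-f_{x,I}(Y)\|\le s/2\ \Longrightarrow\ \text{the reading of }y\text{ vanishes at }v_{I,j}. \tag{7}$$

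Indeed, the choice of $I'$ gives $\|f_{x,I}(Y)-f_{x,I'}(Y)\|\le s$, so (5) applies.

### 5.2 The procedure

Let $N\ge m$. Set

$$M:=\left\lceil\frac{N-m+1}{\kappa_0}\right\rceil-1\quad\text{and fix }\mu_0\text{ with}\quad M<\mu_0<\frac{N-m+1}{\kappa_0}.$$

The procedure keeps a *stock*, which has the initial mass $\mu_0$, and a list of candidates, which is initially empty. A *candidate* $(Y,v,b)$ consists of a table $Y$, a word $v=v_{I,j}\in\mathscr T(Y)$ and a decreasing function $b$ on $\mathscr T(Y)$. It carries a positive mass. Its *radius* is $s_j$, and its *center* is $B_I(Y)$ for the first basis $I$ with $v=v_{I,j}$. The radius is zero exactly if $v$ is a leaf.

At the start, each design point is observed once. The latest observations form the *current table*. Every new observation has capacity $1$, which is used up in fractions.

An *operation* is specified by a source, which is the stock or a candidate, by prices $\pi_x\ge0$, and by a list of products. To execute it, take the largest $\mu$ such that $\mu$ does not exceed the mass of the source and, for every $x$, $\mu\pi_x$ does not exceed the remaining capacity of the current observation at $x$. Subtract these amounts, and add each product to the list with mass $\mu$. A source without mass is deleted. If an observation is exhausted, a new one is taken at the same design point.

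As long as the stock has mass, the following operation is executed.

**A (Creation).** The source is the stock. Let $Y$ be the current table. Apply Lemma 2 at the empty word of $\mathscr T(Y)$, with $b\equiv1$ and the readings $\chi_x$ of the entries of $Y$. Then, for each $\gamma\in\Gamma$, add $V_{(\gamma)}(b')=\max\{0,\,1-\sum_{x^\top\gamma\ne0}\pi_x\}$ to the price of one point with $x^\top\gamma\neq0$. The final prices and the corresponding $b'=1-\sum_x\pi_x\chi_x$ satisfy

$$|\pi|+V_{(0)}(b')\le\kappa_0,\qquad\sum_{x^\top\gamma\ne0}\pi_x\ge1\ \text{ for all }\gamma\in\Gamma. \tag{8}$$

The only product is $(Y,(0),b')$.

When the stock is empty, let $\Delta$ denote the largest $\|\cdot\|_{\mathscr X}$-distance between the centers of the present candidates, and $\rho$ their largest radius. Until $\Delta=\rho=0$, the appropriate one of the following operations is executed.

**B (Splitting),** if $\Delta\le4K\rho$. The source is a candidate $(Y,v,b)$ with radius $\rho$. The prices and $b'$ are given by Lemma 2 at $v$, using the readings of the current observations with respect to $Y$. The products are $(Y,c,b')$ for all children $c$ of $v$.

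**C (Cancellation),** if $\Delta>4K\rho$. Choose two centers $C,C'$ and $x\in\mathscr X$ with $\|(C-C')^\top x\|=\Delta$. The current observation $y$ at $x$ satisfies $\|y-C^\top x\|\ge\Delta/2$ for one of the two centers, say $C$. Its candidate $(Y,v,b)$ is the source. The price is $\max\{0,b(v)\}$ at $x$ and zero elsewhere. There is no product.

Operations B and C never empty the list. When $\Delta=\rho=0$, the estimate $\widehat B$ is the common center. Any of the $N$ observations not yet taken are made at a fixed point and ignored. Ties are resolved by fixed orders of points and bases and by the order of creation. The prices are chosen as a fixed function of the data of the linear program.

### 5.3 The breakdown point of the procedure

**Theorem 3.** *The procedure needs at most $N$ observations. Under the transformations $y\mapsto A^\top y+B^\top x$, where $A$ is a nonzero multiple of an orthogonal matrix, its design is invariant and its estimate becomes $\widehat BA+B$. If $\|y_n-B^\top x_n\|\le\sigma$ for all but at most $M$ observations, then*

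$$\|\widehat B-B\|_{\mathscr X}\le25K^2\sigma .$$

*Proof.* Consider the sum

$$\kappa_0\cdot(\text{mass of the stock})+\sum_{\text{candidates}}\text{mass}\cdot V_v(b)+(\text{capacity used}).$$

It does not increase under A by (8), under B by Lemma 2, or under C by (2). Its terms are nonnegative, and it starts at $\kappa_0\mu_0<N-m+1$. Hence at most $N-m$ observations are exhausted, and at most $N$ are taken. An operation which exhausts no observation deletes its source. If this source is a candidate, it is replaced by finitely many candidates with longer words. Since the word length is bounded, the procedure stops.

The stated transformations multiply all norms $\|\varphi(Y)\|$, all radii and all distances used by the procedure by the same factor. So they change no decision, and they transform the centers as asserted.

It remains to prove the inequality. Call an observation an outlier if $\|y_n-B^\top x_n\|>\sigma$, and set $s:=2(K+1)\sigma$. Call a table $Y$ *good* if the design points of its non-outliers contain a basis. In this case fix such a basis $I$, take $j^*$ with $F(s)=F_{j^*}$, and set $v^*=v^*(Y):=v_{I,j^*}$. By (4), $\|B_I(Y)-B\|_{\mathscr X}\le K\sigma$. So (7) gives:

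$$\text{the reading of every non-outlier with respect to }Y\text{ vanishes at }v^*. \tag{9}$$

Call a candidate $(Y,v,b)$ *true* if $Y$ is good and $v$ is a prefix of $v^*$, possibly $v^*$ itself. By (6), its center $C$ satisfies

$$\|C-B\|_{\mathscr X}\le K\rho+K\sigma. \tag{10}$$

Define

$$T:=(\text{mass of the stock})+\sum_{\text{true candidates}}\text{mass}\cdot b(v^*)+(\text{capacity used of outliers}).$$

Initially $T=\mu_0$. We show that $T$ does not decrease under A, and that it does not decrease under B or C as long as

$$\max\{\Delta,4K\rho\}>4Ks. \tag{11}$$

*Operation A.* If $Y$ is good, the product is true. By (9), $1-b'(v^*)$ is at most the sum of the prices at the outliers. If $Y$ is not good, the design points of its non-outliers are orthogonal to some $\gamma\in\Gamma$. Then the prices at the outliers sum to at least $1$ by (8).

*Operation B.* If the source is not true, no product is true. Let it be true. Here (11) means $\rho>s\ge s_{j^*}$, so $v$ is a proper prefix of $v^*$ and exactly one product is true. By (9), $b(v^*)-b'(v^*)$ is at most the sum of the prices at the outliers.

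*Operation C.* Here $\Delta>4K\rho$ and $\Delta>4Ks$. Only a true source needs attention. For it, (10) gives

$$\|y-B^\top x\|\ge\frac\Delta2-K\rho-K\sigma>\frac\Delta4-K\sigma>Ks-K\sigma\ge\sigma .$$

So the observation used is an outlier. Its price is at least $b(v)\ge b(v^*)$.

Now consider the first moment at which the stock is empty and (11) fails. It exists because $\Delta=\rho=0$ at the end. At this moment $\rho\le s$, $\Delta\le4Ks$ and $T\ge\mu_0>M$. The outliers have a total capacity of at most $M$, so a true candidate is present. Every final candidate is one of the present candidates or descends from one, and by (6) the two centers differ by at most $K\rho$. With (10) we obtain

$$\|\widehat B-B\|_{\mathscr X}\le K\rho+\Delta+K\rho+K\sigma\le6Ks+K\sigma\le25K^2\sigma.\qquad\square$$

Theorems 1 and 3 together give the main result.

**Theorem 4.** *For every finite design region which spans $\mathbb R^r$, we have $\kappa=\kappa_0$. In particular, $\kappa$ is rational and is the largest value of finitely many linear programs. For all $p\ge1$ and $N\ge m$,*

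$$\frac1N\left\lceil\frac{N-m+1}{\kappa}\right\rceil\ \le\ \varepsilon_N^*(B)\ \le\ \frac1N\left\lfloor\frac{N+1}{\kappa}\right\rfloor .$$

*Proof.* For any $E$, apply Theorem 3 with $\sigma=\max_n\|e_n\|$. It shows that $M$ replacements cause no breakdown, which is the lower bound with $\kappa_0$ in place of $\kappa$. By Theorem 1, every tree therefore satisfies $(N-m+1)/\kappa_0\le(N+1)/\kappa(\mathscr T)$ for all $N\ge m$. Letting $N\to\infty$ gives $\kappa\le\kappa_0$. Hence $\kappa=\kappa_0$, the supremum in Definition 4 is attained, and Theorem 1 gives the upper bound. □

For general linear aspects, we do not know the limit of $\varepsilon^*_N(\Lambda)$. The one-way layout is settled in Section 6.1.

## 6 Example: Layouts and Straight Line Regression

Upper bounds for $\kappa$, and hence lower bounds for the breakdown point, can be checked with single letters. For $z\in\mathbb R^{\mathscr X}$ write $D(\beta):=\{x;\ x^\top\beta\ne z_x\}$, and set $\pi(D):=\sum_{x\in D}\pi_x$.

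**Lemma 3.** *Let $\pi:\mathscr X\to[0,\infty)$ satisfy $\sum_{x^\top\beta\ne0}\pi_x\ge1$ for all $\beta\ne0$. Assume that*

$$\sum_\beta w(\beta)\big(1-\pi(D(\beta))\big)\le\eta \tag{12}$$

*for every $z\in\mathbb R^{\mathscr X}$ and every finitely supported $w:\mathbb R^r\to[0,1]$ with*

$$\sum_{\beta:\ x\in D(\beta)}w(\beta)\le1\quad\text{for all }x\in\mathscr X. \tag{13}$$

*Then $\kappa\le|\pi|+\eta$. Moreover, every such $w$ satisfies $|w|\le\kappa$.*

*Proof.* The last statement holds because $w$ is an admissible sum on a tree of one-letter words.

Fix any tree. The function $\Psi(w):=|w|-\sum_x\pi_xd_x(w)$ is convex. We show $\Psi\le\eta$ on $\mathscr W(v)$ by induction from the leaves. Taking $z=0$ and weight $1$ at $\beta=0$ in (12) gives $\eta\ge1$, which settles $0$ and $1_v$.

Let $w=\sum_cw_c$ be an admissible sum, and let $\beta_c$ be the last letter of $c$. For each $x$ take an answer attaining $d_x(w)$, and let $z_x$ be its entry at the position of these last letters. If $x\in D(\beta_c)$, this answer contradicts $c$ and all its extensions. Hence

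$$\sum_{c:\ x\in D(\beta_c)}|w_c|\le d_x(w)\le1.$$

If $|w_c|\le1$ for all $c$, then (12) with the weights $|w_c|$ gives $\Psi(w)\le\eta$. If $|w_c|>1$ for some $c$, then $D(\beta_c)$ is empty. Consequently $\pi(D(\beta_{c'}))\ge1$ for its siblings $c'$, and

$$d_x(w)\ge d_x(w_c)+\sum_{c':\ x\in D(\beta_{c'})}|w_{c'}|.$$

This gives $\Psi(w)\le\Psi(w_c)\le\eta$.

Finally, $\kappa(\mathscr T)$ is attained at $1_\emptyset$ or at an admissible sum. There $d_x(w)\le1$ for all $x$, so $|w|\le\Psi(w)+|\pi|\le\eta+|\pi|$. □

**Theorem 5.** *Let $g\ge1$ be such that every $z\in\mathbb R^{\mathscr X}$ which can be fitted exactly on each set of at most $g$ design points can be fitted exactly on $\mathscr X$. Then*

$$1+\frac1\delta\ \le\ \kappa\ \le\ \min\Big\{\frac2\delta,\ r+1,\ g+\frac1\delta\Big\}.$$

*Proof.* The lower bound was shown in the proof of Theorem 2. Fixed designs are special sequential designs, and (1) is attained for $B$ by Theorem 6 of Müller (2013). So Theorem 4 gives $1/\kappa\ge\delta/2$.

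If $\pi$ is the indicator of a basis, only one $\beta$ has $\pi(D(\beta))<1$. Then (12) holds with $\eta=1$, and $\kappa\le r+1$.

Finally take $\pi$ with $|\pi|=1/\delta$ as in the proof of Theorem 2. If $z$ has an exact fit, again only one $\beta$ has $\pi(D(\beta))<1$. Otherwise some set of at most $g$ points meets every $D(\beta)$, and (13) gives $|w|\le g$. In both cases (12) holds with $\eta=g$. □

In the example of Section 4.2 we thus have $\kappa=5$.

### 6.1 Layouts with qualitative factors

Consider an additive layout in which all level combinations are available, and let $q$ be the largest number of levels of a factor. Then $\delta=1/q$. Indeed, the indicators of these $q$ levels have disjoint supports. Conversely, a nonzero additive function is either constant, or depends on some factor and then has a nonzero cell on every line in the direction of that factor. So it is nonzero on at least the fraction $1/q$ of the cells. The best fixed designs therefore give $1/(2q)$ in the limit.

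**Theorem 6.**

*(a) In a one-way layout, let the rows of $B$ be the group means and let $L$ have $k$ nonzero columns. Then for $N\ge k$,*

$$\varepsilon_N^*(\Lambda)=\frac1N\left\lfloor\frac{N+1}{k+1}\right\rfloor.$$

*(b) In every additive layout, $q+1\le\kappa\le q+4$.*

*(c) In an additive layout with at least two factors, all of which have two levels, $\kappa=4$.*

*(d) In an additive two-way layout with $2\le q_1<q_2$ levels, $\kappa=q_2+1$.*

Hence sequential designs gain nothing asymptotically in case (c), while the gain factor tends to two as $q$ grows.

*Proof.* (a) Here $\delta_\lambda=1/k$, so Theorem 2 gives the upper bound. The region formed by the $k$ relevant groups has $\kappa=k+1$ by Theorem 5. Apply Theorem 4 to this region and note that $\lceil(N-k+1)/(k+1)\rceil=\lfloor(N+1)/(k+1)\rfloor$.

(b) A table is additive if all its $2\times2$ interaction contrasts vanish. So Theorem 5 applies with $g=4$.

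(c) Let $z$ be a nonadditive function of two of the factors. Four additive functions fit $z$ at three of the four level combinations of these factors. With weights $1$ they satisfy (13). Hence $4\le\kappa\le2/\delta=4$.

(d) Let there be $q_1$ rows and $q_2$ columns, and call both *lines*. We first show that a nonzero additive function $\alpha_i-\alpha'_j$ with at most $2q_1-2$ nonzero cells is a multiple of the indicator of a line.

Group the lines into classes according to their values $\alpha_i$ and $\alpha'_j$. There are at least two classes, and a cell is nonzero exactly if its row and column lie in different classes. A class with $i$ rows and $j$ columns therefore produces $i(q_2-j)+j(q_1-i)$ nonzero cells. Suppose that neither the class nor its complement is a single line. If $i\in\{0,q_1\}$ or $j\in\{0,q_2\}$, this number is at least $2q_1$. Otherwise it is smallest at a corner of $[1,q_1-1]\times[1,q_2-1]$, where it is at least $q_1+q_2-2\ge2q_1-1$. Both cases are excluded. Not all classes can be single lines, since then all cells would be nonzero. So one class contains all lines but one, as claimed.

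Now use Lemma 3 with $\pi\equiv1/q_1$, so that $|\pi|=q_2$. Let $\beta_1,\dots,\beta_k$ be the points in the support of $w$ with $\operatorname{card}D(\beta_i)<q_1$. Only these contribute positively to (12). Any two of them differ in at most $2q_1-2$ cells, hence by a multiple of the indicator of a line. This line is the same for all pairs, because the symmetric difference of two lines has at least $2q_1-1$ cells. For $k\ge2$, each cell of this line lies in at least $k-1$ of the sets $D(\beta_i)$. Thus $\sum_i\operatorname{card}D(\beta_i)\ge(k-1)q_1$ in every case, and

$$\sum_{i=1}^k\Big(1-\frac{\operatorname{card}D(\beta_i)}{q_1}\Big)\le1 .$$

So $\kappa\le q_2+1$, and (b) gives equality. □

### 6.2 Straight line regression

Let $\mathscr X=\{(1,t_i)^\top;\ i=1,\dots,m\}$ with different levels $t_i$. Then $\delta=(m-1)/m$, so the best fixed designs give $(m-1)/(2m)$ in the limit.

**Theorem 7.** *For straight line regression with $m\ge3$ levels,*

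$$\lim_{N\to\infty}\varepsilon_N^*(B)=\frac1\kappa=\frac{m-2}{2m-3}.$$

*Proof.* Take $z=(0,\dots,0,1)$. Give weight $1$ to the zero line, and weight $1/(m-2)$ to each of the $m-1$ lines through $(t_m,1)$ and one of the points $(t_i,0)$, $i<m$. Then (13) holds, so $\kappa\ge(2m-3)/(m-2)>2$. Moreover, $\kappa\le r+1=3$.

For the converse, use Lemma 3 with $\pi\equiv1/(m-1)$. For given $z$ and a line $\beta$ through $l$ of the points $(t_i,z_i)$, set $h(\beta):=\max\{l-1,0\}$. Then $1-\pi(D(\beta))\le h(\beta)/(m-1)$. Let $h_1\ge h_2\ge h_3$ be the values of $h$ at three different lines where it is largest. Since two lines share at most one point,

$$h_1+h_2\le m-1,\qquad h_1+h_2+h_3\le m.$$

From $w\le1$, $|w|\le\kappa$ and $2\le\kappa\le3$ we obtain

$$\sum_\beta w(\beta)h(\beta)\le h_1+h_2+(\kappa-2)h_3\le(3-\kappa)(m-1)+(\kappa-2)m=m-3+\kappa .$$

Lemma 3 gives $\kappa\le(2m-3+\kappa)/(m-1)$, that is, $\kappa\le(2m-3)/(m-2)$. □

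For $m\ge4$, this limit lies strictly between the value $\delta/2$ for fixed designs and the bound $\delta/(1+\delta)$ of Theorem 2.
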